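# The Last Straw Breaks the Camel's Back: A Sharp Strategy-Capacity Law for Catastrophic Collapse in a Gaussian-Feature Model of RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) often loses its variety of correct strategies, and sometimes loses its accuracy. It is not obvious that the first loss can cause the second, since one correct strategy earns full reward. We prove that it does in a high-dimensional model, and we compute how many strategies prevent it.

The policy is log-linear, with one shared correctness feature and Gaussian query-specific features. Query difficulty is widely spread and wrong responses are diffuse. Training is sampled, on-policy GRPO with fresh queries and an exact verifier. In a scaling limit with vanishing learning rate, and for a weak shared signal, the critical number $m_*$ of strategies satisfies

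$$\log m_*\sim\frac{(h_0\eta d/n)^{3/2}}{\sqrt{32}\,\gamma}.$$

Here $\eta$ is the learning rate, $d$ the effective dimension, $n$ the batch size, $\gamma$ the signal strength, and $h_0$ an explicit constant. Below this capacity, population accuracy falls to zero for **every** response kernel, base distribution over correct responses, and feature covariance. From a diverse start, it first rises to one. Above this capacity, equally likely orthogonal strategies with isotropic features do not collapse, so the constant is sharp. The collapse need not be permanent, but recovery can take exponentially longer than the preceding training. We also prove an early-warning guarantee and, for isotropic features and regular kernels, find the full training curve and the exact strength of strategy balancing that prevents collapse.

## 1 Introduction

GRPO and its variants (Shao et al., 2024; Yu et al., 2025; Zheng et al., 2025) can improve a language model for a long time and then abruptly lose the gain. Huang, Xu and Li (2026) attribute this to a shortage of *strategy capacity*. They pair a concentration theorem with a lower bound on the number of strategies, and infer collapse from the conflict between the two. They also propose a warning signal, the Mirrored Entanglement Index (MEI), and a remedy, Mesh Learning.

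Their argument is indirect. It does not follow a training run through the fall in accuracy, or locate the boundary between runs that fail and runs that survive. Concentration alone cannot supply this boundary, because moving mass between correct responses leaves accuracy unchanged. The central question is therefore still open: **why does a policy need many correct strategies, and how many does it need?**

We answer it for a log-linear policy with Gaussian query-specific features, widely spread difficulty and diffuse errors. Strategies turn out to absorb interference. Each update slightly perturbs the logits of all other queries. While many correct strategies are available, these perturbations average out and cost no accuracy. For the same reason, the reward gradient does not oppose them, so they accumulate. Eventually the correct responses concentrate on a few strategies and the averaging fails, while it still works for the wrong responses. Collapse occurs if this happens before the policy has learned enough signal.

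Within this model, our contributions are as follows.

❶ **A capacity law with exponent 3/2.** For weak signal, too few strategies force collapse, whatever the kernel. Orthogonal strategies with isotropic features attain the bound, including its leading constant (Theorem 1).

❷ **The cliff and its warning.** For isotropic features and regular kernels we derive the whole training curve (Theorem 2). For orthogonal strategies we prove that the fall is abrupt. For every kernel, a version of MEI must cross an explicit level before accuracy is lost (Theorem 3).

❸ **A sharp threshold for prevention.** For isotropic features and regular kernels with a positive, finite freezing point, we find the least weight at which a sampled strategy-balancing regularizer prevents collapse for every signal strength (Theorem 4).

## 2 From Responses to Strategies

All objects depend on a scale $L\to\infty$, which plays the role of response length. Limits of random quantities are in probability.

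### 2.1 The Concept of Strategy

A task consists of finite disjoint sets $\mathcal Y_+$ and $\mathcal Y_-$ of correct and wrong responses, base laws $\nu_\pm$ on them, and a Euclidean unit vector $\chi(y)$ for each response. The **coupling kernel** $R(y,y')=\langle\chi(y),\chi(y')\rangle$ can be any correlation matrix.

**Definition 1 (Strategy count).** For $\epsilon\in[0,1)$, let $m_\epsilon$ be the least number of classes in a partition of $\mathcal Y_+$ such that $R(y,y')\ge1-\epsilon$ within each class.

Huang et al. group responses whose kernel rows agree to within $\epsilon$. Applied to $R$, their classes satisfy our condition. An upper bound on their number of strategies is thus an upper bound on $m_\epsilon$.

### 2.2 Policy and Training

A query is a pair $Q=(B,Z)$. Here $B$ is standard logistic, and $Z$ is an independent matrix with i.i.d. $N(0,1)$ entries. Fix a covariance matrix $\Sigma$ of operator norm one, and call $d=\operatorname{tr}\Sigma^2$ the effective dimension. With $\operatorname{sig}(z)=1/(1+e^{-z})$, set

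$$\pi_0(\cdot\mid Q)=\operatorname{sig}(\ell B)\,\nu_++\operatorname{sig}(-\ell B)\,\nu_-,\qquad
\phi_Q(y)=\big(\gamma\mathbf 1\{y\in\mathcal Y_+\},\ \Sigma^{1/2}Z\chi(y)\big),$$

$$\pi_\theta(y\mid Q)\propto\pi_0(y\mid Q)\exp\langle\theta,\phi_Q(y)\rangle,\qquad\theta=(u,w).$$

The parameter $\ell$ sets the spread of difficulty, and the base accuracy is $1/2$. The task is realizable: increasing $u$ alone drives accuracy to one.

Training starts at $\theta=0$. For each update, we draw fresh queries, with $G\ge2$ on-policy rollouts each, until $n$ groups are *mixed*, meaning that they contain both rewards. Then

$$\theta\leftarrow\theta+\frac\eta n\sum_{\text{mixed groups}}c_j(\bar\phi_+-\bar\phi_-).\tag{1}$$

Here $j$ is the number of correct rollouts in the group, and $\bar\phi_\pm$ are the mean features of its correct and wrong rollouts.

The weights $c_j>0$ are arbitrary. GRPO has $c_j=\sqrt{j(G-j)}/G$. For equal-length responses, on-policy DAPO and GSPO are constant multiples of it. Discarding unmixed groups is DAPO's dynamic sampling. For $n=1$, it only removes zero updates from the step count.

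Let $J\in\{1,\dots,G-1\}$ have law $\mathbb P(J=j)\propto1/(j(G-j))$. Rescale $\eta$ and the weights so that $\mathbb Ec_J=1$, and put

$$h_0=\mathbb E\Big[c_J^2\Big(\frac1J+\frac1{G-J}\Big)\Big],\qquad h_1=\mathbb E\Big[c_J^2\Big(1-\frac1J\Big)\Big].$$

**Scaling.** Throughout, $G$, $n$ and the weights are fixed, and

$$\eta\to0,\qquad\frac{\eta d}{nL}\to\lambda>0,\qquad\frac{\gamma^2}L\to g>0,\qquad1\ll\beta:=\frac L\ell\ll\sqrt L.\tag{2}$$

Write $\kappa=\lambda h_0$ and $\kappa_1=\lambda h_1$. If $d\gg L^2$, one update changes the logit of a fixed response to a fresh query by $o(1)$ in mean square.

Time $t$ refers to the state after $\lfloor t/\eta\rfloor$ updates. Let $P(t)$ be the population accuracy and $N(t)$ the number of queries drawn so far. A run **collapses** if $\min_{t\le T}P(t)\to0$ for some fixed $T$.

### 2.3 Interference and Overlap

The **interference** $X=w^\top\Sigma w/L$ is the variance of the query-specific logit shift, divided by $L$. Let $\Gamma$ be a standard Gaussian vector and $W_y=\langle\Gamma,\chi(y)\rangle$. At interference $x$, the policy conditioned on either reward is distributed as

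$$\nu_\pm^x(y)\propto\nu_\pm(y)e^{\sqrt{Lx}\,W_y}.$$

Define

$$b_\pm^x=\sum_y\nu^x_\pm(y)\chi(y),\qquad q_\pm^L(x)=\mathbb E\|b_\pm^x\|^2\in[0,1].$$

The **overlap** $q_+^L$ is the expected kernel value between two independent correct rollouts. We use four terms.

- Errors are **diffuse** if $q_-^L\to0$ locally uniformly.
- The start is **diverse** if $\lim_{x\downarrow0}\limsup_L\sup_{[0,x]}q_+^L=0$.
- A task is **flat with entropy $H>0$** if $\nu_+$ is uniform on $e^{HL+o(L)}$ responses with orthonormal $\chi(y)$.
- A task is **regular** if $q_+^L$ converges locally uniformly to a locally Lipschitz function $q$.

Flat tasks are regular and have a diverse start, with $q(x)=(1-\sqrt{2H/x})_+$ (Lemma 2).

**We assume diffuse errors in all theorems.** This holds, for example, when $\nu_-$ is uniform on orthonormal responses and $\log|\mathcal Y_-|\gg L$. On a fixed horizon the proofs use only a bounded range of $x$, so $e^{CL}$ such responses suffice for a large constant $C$.

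## 3 Theoretical Analysis

We first determine how many strategies are needed. We then describe the failure and show how to anticipate it.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $g$ | Rate of signal learning | $X(t)$ | Accumulated interference |
| $\kappa,\kappa_1$ | Rates of noise injection | $q_+^L,\ q$ | Overlap of correct responses |
| $m_\epsilon$ | Number of strategies | $P(t),\ N(t)$ | Accuracy and queries drawn |

### 3.1 The Main Theorem: A Power Law for Strategy Capacity

> **Theorem 1 (Capacity law).** Assume (2) and diffuse errors. Put
> $$H_*=\frac{\kappa^{3/2}}{\sqrt{32g}}.$$
>
> **(a) Too few strategies force collapse.** For each $\delta\in(0,1)$ and $\epsilon\in[0,1)$, there is $g_0=g_0(\kappa,\delta,\epsilon)>0$ with the following property. If $g<g_0$ and
> $$\log m_\epsilon\le(1-\delta)(1-\epsilon)^2H_*L$$
> for all large $L$, then the run collapses, whatever $R$, $\nu_+$ and $\Sigma$ are. If the start is also diverse, there are fixed $0<t_0<T$ such that
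> $$P(t_0)\to1\qquad\text{and}\qquad\min_{t_0\le t\le T}P(t)\to0.$$
>
> **(b) Enough strategies prevent it.** Let the task be flat with entropy $H$, and let $\Sigma\succeq\alpha_0I$ for a fixed $\alpha_0>0$. If $\alpha_0H>H_*+\kappa_1/4$, then for all fixed $0<t_0<T$,
> $$\min_{t\le T}P(t)\to\tfrac12\qquad\text{and}\qquad\min_{t_0\le t\le T}P(t)\to1.$$

Take $\epsilon=0$ and $\Sigma=I$, and let $g\to0$ after $L\to\infty$. The two bounds then agree to leading order, and $H_*L$ is the expression in the abstract. No arrangement of fewer strategies can improve on the orthogonal one at this order. Equivalently, in this weak-signal regime the safe learning rate of a flat task grows as $(\log m_0)^{2/3}$.

The two parts also isolate the cause of the collapse. Keep the algorithm, signal, dimension, wrong responses and base accuracy fixed. Changing only the number of correct strategies changes the outcome from accuracy zero to accuracy one. The proof is in Appendix B.

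### 3.2 The Training Curve and the Cliff

> **Theorem 2 (Training curve).** Assume (2), diffuse errors, $\Sigma=I$ and a regular task. Define
> $$\dot x=\kappa+\kappa_1q(x)-2xq(x),\qquad x(0)=0,\tag{3}$$
> $$\Lambda(x)=\frac12\int_0^xq,\qquad M(t)=gt-\Lambda(x(t)).$$
> Uniformly on bounded time intervals, $X(t)\to x(t)$ and $\beta^{-1}\operatorname{logit}P(t)\to M(t)$. For fixed $0\le t_1<t_2$,
> $$\frac1\beta\log\frac{\eta\,(N(t_2)-N(t_1))}\ell\ \longrightarrow\ \max_{[t_1,t_2]}|M|.\tag{4}$$
> In particular, let $g_c=\sup_{t>0}\Lambda(x(t))/t$. The run collapses if $g<g_c$. If $g>g_c$, then $P(t)\to1$ for every $t>0$.

The last term of (3) is a sum of two effects. Penalizing wrong rollouts contributes $-2x$, which removes interference. Reinforcing correct rollouts contributes $2x(1-q)$, because the policy samples the strategies that the interference already favors. While $q=0$, the two cancel.

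This explains the exponent. In a flat task, $q$ becomes positive at $x=2H$, by which time the policy has gained a margin of $2gH/\kappa$. For large $H$, the interference then stalls at $q\approx\kappa/(4H)$, at a cost $\Lambda=xq^2/2\approx\kappa^2/(16H)$. Gain and cost are equal at $H=H_*$.

> **Corollary 1 (The cliff).** In Theorem 2, let the task be flat with entropy $H$. Then $0<g_c<\infty$. For $g<g_c$ there are times $2H/\kappa<t_p<t_c<t_r$ with the following properties.
>
> 1. $M$ increases strictly up to its first local maximum $t_p$.
> 2. $P(t)\to1$ on $(0,t_c)$, $P(t)\to0$ on $(t_c,t_r)$, and $P(t)\to1$ for $t>t_r$.
> 3. For small fixed $\delta>0$, $N(t_c+\delta)/N(t_c-\delta)\to1$.
> 4. If $g$ is small enough, there are $\delta,c>0$ such that $N(t_r-\delta)\ge e^{c\beta}N(t_c+\delta)$ with probability tending to one.

Measured in queries, the fall takes a vanishing fraction of the run. For weak signal, recovery takes exponentially longer, in $\beta$, than everything before it, because almost all groups are entirely wrong.

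### 3.3 How to Forecast Collapse

On a fresh query, draw $G$ independent rollouts conditioned on being correct. Let $\xi_i=\Sigma^{1/2}Z\chi(y_i)$ be their query-specific features, and put

$$\mathrm{MEI}=\frac{\|\sum_i\xi_i\|^2}{\sum_i\|\xi_i\|^2},\qquad\mathcal I(t)=\frac{\mathbb E[\mathrm{MEI}\mid\theta(t)]-1}{G-1}.$$

The ratio is that of Huang et al. We apply it to uncentered features of correct rollouts, whereas they apply it to logit-space scores.

> **Theorem 3 (Early warning).** Assume (2) and diffuse errors, with arbitrary $R$, $\nu_+$ and $\Sigma$. Fix $0<t_0<T$ and $0<\iota<2g/(\kappa+\kappa_1)$. Let $\tau_\iota$ be the first time at which $\mathcal I>\iota$. With probability tending to one:
>
> **(a)** $P(t)\ge1-o(1)$ for every $t\in[t_0,T]$ with $t<\tau_\iota$.
>
> **(b)** $\beta^{-1}\operatorname{logit}P(t)\le gt-\frac12X(t)\mathcal I(t)^2+o(1)$ for every $t\le T$.
>
> **(c)** In the setting of Corollary 1 with $g<g_c$, $N(\tau_\iota)=o(N(t_p))$.

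Thus no late collapse is missed, and a raised index at positive interference certifies a loss of margin. For flat tasks the alarm comes long before accuracy even peaks.

## 4 Methodology: How Much Balancing Is Enough

Consider the regularizer

$$\mathcal J_S=D_{\rm KL}\big(\nu_+\,\big\|\,\pi_\theta(\cdot\mid Q,\mathcal Y_+)\big).$$

On a flat task, this is the Strategy-Balancing Regularizer of Huang et al., applied to all strategies. Its gradient is the mean feature under $\pi_\theta(\cdot\mid Q,\mathcal Y_+)$ minus the mean feature under $\nu_+$. This gives a simple sampled implementation.

**Definition 2 (Sampled balancing).** Fix $\mu\in[0,1]$. In each mixed group, replace each correct rollout, independently with probability $\mu$, by a fresh draw from $\nu_+$. Then apply (1).

Given $Q$ and $j$, this adds $-\mu c_j\nabla\mathcal J_S$ to the group's expected contribution. It requires a coach that samples correct base responses. It does not require listing the strategies.

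Huang et al. prove a preservation result conditional on the existence of a full-support equilibrium, and leave open which weights provide one. In our model the required weight can be computed exactly.

> **Theorem 4 (Prevention threshold).** Assume (2), diffuse errors, $\Sigma=I$ and a regular task. Suppose that the freezing point $x_c=\sup\{x:q=0\text{ on }[0,x]\}$ is positive and finite. Put $\mu_c=\kappa/(2x_c)$, and train with sampled balancing of weight $\mu\in[0,1]$.
>
> **(a)** If $\mu\ge\mu_c$, then for every $g>0$, $\beta^{-1}\operatorname{logit}P(t)\to gt$ uniformly on bounded intervals.
>
> **(b)** If $\mu<\mu_c$, the run collapses for all sufficiently small $g$.

For flat tasks, $\mu_c=\kappa/(4H)$. With $\mu>0$, entropy $\kappa/(4\mu)$ therefore suffices however weak the signal is, whereas the unregularized requirement $H_*$ diverges. The limiting margin $gt$ is the one that the policy would have without any interference.

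## 5 Related Work

**Strategy concentration.** Nguyen et al. (2025) describe interference and winner-take-all effects. Fan et al. (2026) study sampling bias and its spread across queries. Lochab et al. (2026) and d'Aliberti et al. (2026) analyze concentration among correct modes and propose remedies. These works explain how diversity is lost. The proposal that limited capacity causes an accuracy cliff comes from Huang et al. (2026), as do MEI and the regularizer. Their capacity bound is stated in terms of accuracy and test-set size. Ours is stated in terms of the training parameters and has a matching converse.

**Other routes to lost accuracy.** The closest rigorous result we know is by He et al. (2026). They prove that sampled updates of the form (1) can permanently lose a fraction of a solvable training set. Their mechanism is conflict among finitely many prompts with unique correct answers. Ours uses fresh queries, destroys the entire population accuracy after it has approached one, and is controlled by the number of correct strategies. Collapse has also been analyzed under noisy verifiers (Rad et al., 2026), stale rollouts (Song et al., 2026) and majority-vote rewards (Ding, 2026). None of these is present here.

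**Techniques.** Reducing online learning to an ODE with a noise term follows Saad and Solla (1995) and Ben Arous et al. (2022). Patel et al. (2023) apply this approach to policy gradients. At a fixed time, a flat task is Derrida's (1981) random energy model, whose freezing transition is classical. Giorlandino and Goldt (2025) use that transition to study attention. The overlap identity and convexity arguments are standard in spin-glass theory (Talagrand, 2011), which Rubin and Ringel (2026) apply to RLVR landscapes. Our contribution is to show that GRPO drives itself into this transition, and to derive the resulting capacity law for arbitrary kernels.

## 6 Conclusion

In this model, correct strategies carry the interference that training produces. They hide its growth until they can carry no more, and a $3/2$ power law decides whether the weak-signal learner survives that moment.

The results are asymptotic, and we report no experiments. Features are frozen and Gaussian, responses are normalized as whole sequences, and all queries share one kernel. The optimizer is plain SGD. For $\Sigma=I$, the scaling (2) moves the logit of a just-trained response by order $L$, which is a constant per token. We have not shown that this mechanism accounts for any particular language-model run.

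## Appendix A: The Dynamics of Interference

Besides Gaussian integration by parts, we use two standard facts (Boucheron et al., 2013).

- A $c$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2c^2/2}$ for all real $s$.
- The maximum of $m$ standard Gaussians, however correlated, has mean at most $\sqrt{2\log m}$.

We treat all balancing weights together. Plain GRPO is the case $\mu=0$. Put

$$\Lambda_L(x)=\frac12\int_0^xq_+^L,\qquad q_\mu^L(x)=\mathbb E\|(1-\mu)b_+^x+\mu b_+^0\|^2.$$

> **Proposition 1.** Assume (2) and diffuse errors, and fix $T$. There is a process $\alpha(t)\in[\lambda_{\min}(\Sigma),1]$ such that, with
> $$f(t)=\kappa+\kappa_1q^L_\mu(X(t))-2\alpha(t)X(t)\big[\mu+(1-\mu)q_+^L(X(t))\big],\qquad\widetilde X(t)=\int_0^tf,$$
> we have, uniformly for $t\le T$ and in probability,
> $$X(t)=\widetilde X(t)+o(1),\qquad\beta^{-1}\operatorname{logit}P(t)=gt-\Lambda_L(X(t))+o(1).\tag{5}$$

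**Proof sketch.** Steps 1 and 2 express accuracy through the overlaps. Step 3 shows that conditioning on a mixed group barely changes the Gaussian field, even when mixed groups are rare. Steps 4 and 5 compute one update and sum the updates.

**Proof.** Let $K=(\kappa+\kappa_1)T+1$. The estimates in Steps 1–4 are uniform over all $\theta$ with $X\le K$, including all values of $u$.

Write $\sigma=\sqrt{LX}$ and $\Sigma^{1/2}w=\sigma e$, where $e$ is a unit vector, chosen arbitrarily if $\sigma=0$. Decompose

$$Z=e\Gamma^\top+Z_\perp,\qquad\Gamma=Z^\top e.$$

The query-specific logit of $y$ is $\sigma W_y$. Hence $Z_\perp$ is independent of $B$, $\Gamma$, the rollouts and the coach draws.

### Step 1: The mean log-odds

Let $\mathcal Z_\pm(\sigma)=\sum_y\nu_\pm(y)e^{\sigma W_y}$. The log-odds of a correct response are $\ell B+\Delta$, where

$$\Delta=\gamma u+\log\mathcal Z_+(\sigma)-\log\mathcal Z_-(\sigma).$$

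Gaussian integration by parts gives

$$\frac d{d\sigma}\mathbb E\log\mathcal Z_\pm(\sigma)=\mathbb E\sum_y\nu^X_\pm(y)W_y=\sigma\big(1-q_\pm^L(X)\big).\tag{6}$$

Therefore $\bar\Delta:=\mathbb E\Delta=\gamma u-\frac L2\int_0^X(q_+^L-q_-^L)$.

The function $\Delta$ is $2\sigma$-Lipschitz in $\Gamma$, and $\sigma/\ell\le\sqrt K\beta/\sqrt L\to0$. Thus

$$\mathbb Ee^{k|\Delta-\bar\Delta|/\ell}\to1\qquad\text{for every fixed real }k.\tag{7}$$

### Step 2: Accuracy

Let $B'$ be another independent standard logistic variable. Then

$$P=\mathbb P(\ell B+\Delta+B'>0)=\mathbb E\operatorname{sig}\big((\Delta+B')/\ell\big).$$

Since $\log\operatorname{sig}$ is 1-Lipschitz, (7) gives $P=(1+o(1))\operatorname{sig}(\bar\Delta/\ell)$. In the same way, $1-P=(1+o(1))\operatorname{sig}(-\bar\Delta/\ell)$. Hence

$$\operatorname{logit}P=\frac{\bar\Delta}\ell+o(1)=\beta\Big[\frac{\gamma u}L-\Lambda_L(X)+\frac12\int_0^Xq_-^L\Big]+o(1).\tag{8}$$

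### Step 3: Conditioning on a mixed group

Let $\rho$ be the logistic density, and put $a_j(z)=\binom Gj\operatorname{sig}(z)^j\operatorname{sig}(-z)^{G-j}$. For $0<j<G$, we have $a_j(z)\le2^Ge^{-|z|}$, and the beta integral gives $\int a_j=G/(j(G-j))$. The probability of $j$ correct rollouts, given $\Gamma$, is

$$p_j(\Gamma)=\frac1\ell\int\rho\Big(\frac{z-\Delta}\ell\Big)a_j(z)\,dz.$$

The function $\log\rho$ is even and 1-Lipschitz. So the ratio of $p_j(\Gamma)$ to

$$\frac{\rho(\bar\Delta/\ell)}\ell\cdot\frac G{j(G-j)}$$

lies between $(1-o(1))e^{-|\Delta-\bar\Delta|/\ell}$ and $(1+o(1))e^{|\Delta-\bar\Delta|/\ell}$. By (7),

$$\mathbb P(\text{mixed})=\Theta\big(\ell^{-1}e^{-|\bar\Delta|/\ell}\big).\tag{9}$$

Define a reference law $\mathbb P^\circ$ as follows. Draw $\Gamma$ and $J$ independently. Then draw $J$ responses from $\nu_+^X$ and $G-J$ from $\nu_-^X$, independently, and apply the coach replacements.

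Given $\Gamma$ and the number of successes, a true mixed group has the same response law as under $\mathbb P^\circ$. Its density $\omega$ with respect to $\mathbb P^\circ$ is therefore the ratio above, normalized to have mean one. By (7),

$$\mathbb E^\circ(\omega-1)^2\to0.\tag{10}$$

### Step 4: One update

Let $\zeta=c_J(\bar\chi_+-\bar\chi_-)$, where $\bar\chi_\pm$ are the two group means of $\chi$ after replacement. Its norm is bounded. Under $\mathbb P^\circ$, coach draws are independent of $\Gamma$. By (6) and $\mathbb Ec_J=1$,

$$\mathbb E^\circ\langle\Gamma,\zeta\rangle=\sigma\big[(1-\mu)(1-q_+^L)-(1-q_-^L)\big]=-\sigma\big[\mu+(1-\mu)q_+^L+o(1)\big].\tag{11}$$

The average of $j$ i.i.d. unit vectors with mean $b$ has second moment $1/j+(1-1/j)\|b\|^2$. All terms involving $b_-^X$ contribute $O(\sqrt{q_-^L})=o(1)$. Hence

$$\mathbb E^\circ\|\zeta\|^2=h_0+h_1q_\mu^L(X)+o(1).\tag{12}$$

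We also need moment bounds. Jensen's inequality gives $\mathbb E\mathcal Z(s)^{\pm2}\le e^{2s^2}$ for either partition function. For a response drawn from the corresponding $\nu^X$, Cauchy–Schwarz then gives

$$\mathbb E^\circ e^{\pm\sqrt L\,W_y}=\mathbb E\frac{\mathcal Z(\sigma\pm\sqrt L)}{\mathcal Z(\sigma)}\le e^{(\sigma+\sqrt L)^2+\sigma^2}=e^{O(L)}.$$

By Jensen again, $\mathbb E^\circ e^{\pm W_y/\sqrt L}=O(1)$. For a coach draw, $W_y$ is standard Gaussian. Every moment of $\langle\Gamma,\zeta\rangle/\sqrt L$ is therefore bounded.

By (10) and Cauchy–Schwarz, these moment bounds also hold under the true law of a mixed group. Under that law, (11) holds up to $o(\sqrt L)$, (12) holds as stated, and the weight $c_j$ has mean $1+o(1)$.

The update replaces $\sigma e$ by $\sigma e+\eta\bar V$, where $\bar V$ is the average of $n$ independent copies of

$$V=\Sigma Z\zeta=\langle\Gamma,\zeta\rangle\Sigma e+\Sigma Z_\perp\zeta.$$

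Given $\Gamma$ and $\zeta$, the vector $Z_\perp\zeta$ is centered Gaussian with covariance $\|\zeta\|^2(I-ee^\top)$. Consequently,

$$\mathbb EV=\mathbb E\langle\Gamma,\zeta\rangle\,\Sigma e,\qquad\mathbb E\|\bar V\|^2=\frac dn\mathbb E\|\zeta\|^2+O(L),$$

$$\mathbb E\langle e,\bar V\rangle^2=O(L),\qquad\mathbb E\|\bar V\|^4=O(d^2+L^2).$$

The increment of $X$ is $(2\eta\sigma\langle e,\bar V\rangle+\eta^2\|\bar V\|^2)/L$. Set $\alpha=e^\top\Sigma e$. By (2), (11) and (12), this increment has mean $\eta(f+o(1))$ and second moment $O(\eta^2)$. The increment of $\gamma u/L$ is positive, is $O(\eta)$, and has mean $\eta(g+o(1))$.

### Step 5: Summation

Stop when $X$ first exceeds $K$. Over at most $T/\eta$ updates, the two martingale errors have variance $O(\eta)$. By Doob's inequality,

$$X(t)=\widetilde X(t)+o(1),\qquad\gamma u(t)/L=gt+o(1),$$

uniformly up to and including the stopping time. Since $f\le\kappa+\kappa_1$, we get $X\le K-1+o(1)$ there. With probability tending to one, the process therefore does not stop before $T$. Equation (8) and diffuse errors now give (5). ∎

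Convergence in probability lets us choose events, of probability tending to one, on which the errors in (5) are bounded by a deterministic sequence tending to zero. The remaining proofs work on these events.

## Appendix B: Proof of Theorem 1

**Proof sketch.** Lemma 1 shows that any force opposing the interference has a cost in accuracy. It also shows that a task with few strategies must pay a large cost by a known level of interference. Together, these facts bound the time at which a given cost is reached. For weak signal, the policy has not yet earned that much margin.

### Step 1: Inequalities for every kernel

Define $\psi(s)=s\,q_+^L(s^2)$ for $s\ge0$ and $\psi(s)=0$ for $s<0$. Then $\Lambda_L(s^2)=\int_0^s\psi$ for $s\ge0$.

> **Lemma 1.** For every task and every $s\ge0$:
>
> 1. $\psi(s)\le\psi(s')+s-s'$ for all $s'\le s$;
> 2. $\psi(s)^2\le2\Lambda_L(s^2)$;
> 3. $\Lambda_L(s^2)\ge\frac12\big((1-\epsilon)s-\sqrt{2\log m_\epsilon/L}\big)_+^2$.

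*Proof.* By (6),

$$L^{-1}\mathbb E\log\mathcal Z_+(s\sqrt L)=s^2/2-\Lambda_L(s^2).\tag{13}$$

The left side is convex, so $s-\psi(s)$ is nondecreasing on $[0,\infty)$. It is nonnegative there, and it equals $s$ for $s<0$. This proves item 1.

Since $0\le\psi(s)\le s$, we may integrate $\psi(s')\ge\psi(s)-(s-s')$ over $[s-\psi(s),s]$. This proves item 2.

For item 3, choose a representative of each strategy, and let $y^*$ represent the class of $y$. Put $\sigma=s\sqrt L$. For every $b\ge0$,

$$\sigma W_y\le b\max_{z\in\mathcal Y_+}W_{z^*}+\langle\Gamma,\sigma\chi(y)-b\chi(y^*)\rangle.$$

The last vector has squared norm at most $\sigma^2-2\sigma b(1-\epsilon)+b^2$. The Gaussian maximum bound and Jensen's inequality give

$$\mathbb E\log\mathcal Z_+(\sigma)\le b\sqrt{2\log m_\epsilon}+\tfrac12\big(\sigma^2-2\sigma b(1-\epsilon)+b^2\big).$$

Take $b=((1-\epsilon)\sigma-\sqrt{2\log m_\epsilon})_+$ and use (13). ∎

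### Step 2: Flat tasks

The next lemma is the classical random energy model computation. We include it for completeness.

> **Lemma 2.** For a flat task with $m=e^{HL+o(L)}$ correct responses, $q_+^L(x)\le e^{8Lx}/m$. Locally uniformly on $[0,\infty)$,
> $$q_+^L(x)\to q(x)=\big(1-\sqrt{2H/x}\big)_+,\qquad\Lambda_L(x)\to\Lambda(x)=\tfrac12xq(x)^2,$$
> where $q(0)=0$.

*Proof.* Put $\sigma^2=Lx$. By Cauchy–Schwarz and Jensen,

$$q_+^L(x)=\frac1m\mathbb E\frac{e^{2\sigma W_y}}{\mathcal Z_+^2}\le\frac1m\big(\mathbb Ee^{4\sigma W_y}\big)^{1/2}\big(\mathbb E\mathcal Z_+^{-4}\big)^{1/2}\le\frac{e^{8\sigma^2}}m.$$

Fix $s>0$ and $0<z<\sqrt{2H}$. The number of responses with $W_y\ge z\sqrt L$ is binomial with mean $me^{-z^2L/2+o(L)}\to\infty$. So, with probability tending to one,

$$L^{-1}\log\mathcal Z_+(s\sqrt L)\ge sz-z^2/2-o(1).$$

The left side has variance $O(1/L)$, so its mean satisfies the same bound. Let $z\uparrow\min(s,\sqrt{2H})$, and combine this with Lemma 1(3) at $\epsilon=0$. The convex functions (13) converge to the $C^1$ function $s^2/2-(s-\sqrt{2H})_+^2/2$.

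Their derivatives therefore converge uniformly on compact subsets of $(0,\infty)$. This gives the limit of $q_+^L$ away from zero. The first bound handles $x\le H/16$, and integration gives the limit of $\Lambda_L$. ∎

### Step 3: Proof of part (a)

Choose

$$S^2=(2-\delta)H_*,\qquad a=1-\frac\delta4,\qquad D=\frac{a^2\kappa^2}{8S^2},\qquad T_0=\frac{S^2}\kappa+\frac{a^2}{2(1-a)}.$$

Lemma 1(3) and the hypothesis on $m_\epsilon$ give

$$\Lambda_L(S^2)\ge(1-\epsilon)^2H_*\big(\sqrt{1-\delta/2}-\sqrt{1-\delta}\big)^2.$$

As $g\to0$, this lower bound diverges, while $D\to0$. Also,

$$\frac{gT_0}D=\frac{8gS^4}{a^2\kappa^3}+\frac{4gS^2}{\kappa^2(1-a)}=\frac{(1-\delta/2)^2}{(1-\delta/4)^2}+O(\sqrt g).$$

We can therefore choose $g_0(\kappa,\delta,\epsilon)$ so that $g<g_0$ implies

$$\Lambda_L(S^2)>D\qquad\text{and}\qquad gT_0<D.\tag{14}$$

Fix such a $g$, and choose $s_L\in(0,S)$ with $\Lambda_L(s_L^2)=D$. By Lemma 1(2),

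$$2S\psi(s)\le2S\sqrt{2D}=a\kappa\qquad\text{for all }s\le s_L.\tag{15}$$

Apply Proposition 1 with $\mu=0$ and $T=T_0+1$. While $\widetilde X\in[0,s_L^2]$, we have $|\sqrt X-\sqrt{\widetilde X}|\le r_L$ for a deterministic $r_L\to0$. Lemma 1(1) gives

$$\psi(\sqrt X)\le\psi\big(\sqrt{\widetilde X}-r_L\big)+2r_L.$$

Since $\alpha\le1$, there is a deterministic $\kappa_L\to\kappa$ such that, in this range,

$$\widetilde X'\ge\kappa-2\sqrt X\,\psi(\sqrt X)\ge\kappa_L-2S\psi\big(\sqrt{\widetilde X}-r_L\big)\ge\kappa_L-a\kappa>0.$$

The piecewise linear path $\widetilde X$ thus increases from zero until it reaches $s_L^2$. For $0\le z\le a\kappa$,

$$\frac1{\kappa_L-z}\le\frac1{\kappa_L}+\frac z{\kappa_L(\kappa_L-a\kappa)}.$$

Using (15) and $\int_0^{s_L}\psi(s-r_L)\,ds\le D$, we find that the hitting time $\tau$ satisfies

$$\tau\le\int_0^{s_L}\frac{2s\,ds}{\kappa_L-2S\psi(s-r_L)}\le\frac{S^2}{\kappa_L}+\frac{4S^2D}{\kappa_L(\kappa_L-a\kappa)}=T_0+o(1).$$

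In particular, $\tau<T$. The function $\Lambda_L$ is $\frac12$-Lipschitz, so (5) yields

$$\beta^{-1}\operatorname{logit}P(\tau)\le gT_0-D+o(1).$$

By (14), the constant is negative. Since $\beta\to\infty$, we conclude that $P(\tau)\to0$.

Now suppose that the start is diverse. Since $q_+^L\le1$, we have $s_L^2\ge2D$, and hence $\tau\ge2D/(\kappa+\kappa_1)$. Choose $t_0>0$ below this bound, and so small that, for large $L$,

$$q_+^L\le\frac g{\kappa+\kappa_1}\quad\text{on }[0,2(\kappa+\kappa_1)t_0].$$

Because $X(t_0)\le(\kappa+\kappa_1)t_0+o(1)$, we get $\Lambda_L(X(t_0))\le gt_0/2+o(1)$. By (5), $P(t_0)\to1$. ∎

### Step 4: Proof of part (b)

Extend $q$ by zero to negative arguments. By Lemma 2 and Proposition 1,

$$\widetilde X'\le F(\widetilde X)+o(1),\qquad F(x)=\kappa-(2\alpha_0x-\kappa_1)q(x).$$

The hypothesis gives $4\alpha_0H-\kappa_1>4H_*>0$. Thus $F=\kappa$ up to $2H$, and $F$ then decreases strictly to $-\infty$. Let $\bar x>2H$ be its zero. Above any fixed level greater than $\bar x$, the derivative $\widetilde X'$ is negative for large $L$. Hence

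$$X(t)\le\min(\kappa t,\bar x)+o(1).$$

The function $x/(2\alpha_0x-\kappa_1)^2$ decreases on $[2H,\infty)$. Therefore

$$\Lambda(\bar x)=\frac{\kappa^2\bar x}{2(2\alpha_0\bar x-\kappa_1)^2}\le\frac{\kappa^2H}{(4\alpha_0H-\kappa_1)^2}<\frac{\kappa^2H}{16H_*^2}=\frac{2gH}\kappa.$$

By (5), the margin $\beta^{-1}\operatorname{logit}P(t)$ is at least $gt-o(1)$ for $t\le2H/\kappa$. At later times up to $T$, it is at least $2gH/\kappa-\Lambda(\bar x)-o(1)$. This proves that $\min_{[t_0,T]}P\to1$ for every fixed $t_0>0$.

Finally, for $t\le H/(32\kappa)$ we have $X(t)\le H/16$. Lemma 2 then gives $\beta\Lambda_L(X(t))\to0$ uniformly. Since $u\ge0$, equation (8) gives $P(t)\ge1/2-o(1)$ on this initial interval. Together with $P(0)=1/2$, this completes the proof. ∎

## Appendix C: The Cliff, the Warning and Prevention

### C.1 Proof of Theorem 2

Here $\alpha=1$. The right side of (3) is locally Lipschitz, positive at zero and at most $\kappa+\kappa_1$. The solution therefore exists for all time and stays in $[0,(\kappa+\kappa_1)t]$. Proposition 1, regularity and Grönwall's inequality give $X(t)\to x(t)$ uniformly on bounded intervals. Equation (5) gives the limit $M(t)$, and the claims about $g_c$ follow from its sign.

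For (4), condition on all accepted groups. The numbers of queries spent waiting for them are independent geometric variables. By (8) and (9), a wait at time $t$ has mean

$$\ell\,e^{\beta(|M(t)|+o(1))}.$$

There are $O(1/\eta)$ waits in $[t_1,t_2]$, so Markov's inequality gives the upper bound.

For the lower bound, fix $\delta>0$. Choose a subinterval of positive length on which $|M|$ is within $\delta$ of its maximum over $[t_1,t_2]$. It contains $\Omega(1/\eta)$ waits, and each exceeds half its mean with probability at least $1/2$. With probability tending to one, at least a quarter of them do. Letting $\delta\downarrow0$ proves (4). ∎

### C.2 Proof of Corollary 1

By Lemma 2, $x(t)=\kappa t$ until time $2H/\kappa$. It then increases strictly to the first zero $x_\infty>2H$ of the right side of (3). Thus $g_c>0$. Since $\Lambda(x)\le x/2$, we also have $g_c\le(\kappa+\kappa_1)/2$.

After time $2H/\kappa$, the overlap $q=q(x(t))$ increases strictly and $x=2H/(1-q)^2$. Hence

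$$\dot M=g-\tfrac12\Psi(q),\qquad\Psi(q)=\kappa q+\kappa_1q^2-\frac{4Hq^2}{(1-q)^2}.$$

The function $\Psi$ vanishes at $0$ and at $q(x_\infty)$. Moreover,

$$\Psi'(q)/q=\kappa/q+2\kappa_1-8H/(1-q)^3$$

decreases strictly from $+\infty$. So $\Psi$ first increases and then decreases.

If $g<g_c$, then $M$ takes a negative value, so $\dot M$ must have the sign pattern $+,-,+$. Also, $\dot M=g$ up to time $2H/\kappa$, and $M(t)\to\infty$. Thus $M$ has a first maximum $t_p>2H/\kappa$ and exactly two positive zeros $t_c<t_r$. This proves items 1 and 2.

For small $\delta$, we have $t_p<t_c-\delta$, and the maximum of $|M|$ on $[t_c-\delta,t_c+\delta]$ is below $M(t_p)$. Equation (4) proves item 3.

For item 4, fix $t_1>2H/\kappa$. The path $x(t)$ does not depend on $g$. If $2gt_1<\Lambda(x(t_1))$, then $t_c<t_1<t_r$ and

$$|M(t_1)|>gt_1\ge\max_{[0,t_c]}|M|.$$

Continuity and (4) give the claim for small $\delta$. ∎

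### C.3 Proof of Theorem 3

We first show that, uniformly for bounded $X$,

$$\mathcal I=q_+^L(X)+o(1).\tag{16}$$

Let $v$ be either $\chi(y_i)$ or $\sum_i\chi(y_i)$. By Step 4 of Appendix A, $\langle\Gamma,v\rangle$ has second moment $O(L)$. Given $v$, the variable $\|\Sigma^{1/2}Z_\perp v\|^2$ has mean $\|v\|^2(\operatorname{tr}\Sigma-\alpha)$ and variance $O(d)$. By (2), $\operatorname{tr}\Sigma\ge d\gg L$. Therefore

$$\|\Sigma^{1/2}Zv\|^2/\operatorname{tr}\Sigma-\|v\|^2\to0.$$

It follows that $\mathrm{MEI}-\|\sum_i\chi(y_i)\|^2/G\to0$. Both terms lie in $[0,G]$, and the second has mean $1+(G-1)q_+^L(X)$. This proves (16).

**Part (a).** By (5), $\sqrt X$ moves in steps that are uniformly $o(1)$, and it starts at zero. Fix $t\le T$ with $t<\tau_\iota$. Every $s\in[0,\sqrt{X(t)}]$ has a value $s'\in[s-o(1),s]$ that was visited by time $t$. By Lemma 1(1) and (16), $\psi(s)\le\iota s+o(1)$. Integration gives

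$$\Lambda_L(X(t))\le\tfrac12\iota X(t)+o(1)\le\tfrac12\iota(\kappa+\kappa_1)t+o(1).$$

Since $\iota(\kappa+\kappa_1)/2<g$, equation (5) proves (a).

**Part (b).** Lemma 1(2) says that $\Lambda_L(X)\ge\frac12Xq_+^L(X)^2$. Combine this with (5) and (16).

**Part (c).** At $t_p$ we have $q\dot x=2g$, so $q(x(t_p))\ge2g/(\kappa+\kappa_1)>\iota$. By continuity and (16), the alarm occurs by some fixed $t'<t_p$, with probability tending to one. Since $M(t')<M(t_p)$, equation (4) gives $N(t')/N(t_p)\to0$. ∎

### C.4 Proof of Theorem 4

Since $q(0)=0$, we have $\|b_+^0\|\to0$. Hence $q_\mu^L\to(1-\mu)^2q$ locally uniformly. As in C.1, Proposition 1 and Grönwall's inequality give $\beta^{-1}\operatorname{logit}P(t)\to gt-\Lambda(x(t))$, where now

$$\dot x=\kappa+\kappa_1(1-\mu)^2q(x)-2x\big[\mu+(1-\mu)q(x)\big],\qquad x(0)=0.$$

On $[0,x_c]$, this equation is $\dot x=\kappa-2\mu x$.

If $\mu\ge\mu_c$, its solution is

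$$x(t)=\frac\kappa{2\mu}\big(1-e^{-2\mu t}\big)<x_c.$$

Thus $\Lambda(x(t))=0$ for all $t$, which proves (a).

If $\mu<\mu_c$, the speed is at least $\kappa-2\mu x_c>0$ on $[0,x_c]$. So $x(t_1)>x_c$ at some finite time $t_1$ that does not depend on $g$. The definition of $x_c$ and the continuity of $q$ give $\Lambda(x(t_1))>0$. For every $g<\Lambda(x(t_1))/t_1$, we then have $P(t_1)\to0$. This proves (b). ∎
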